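# Identifiability of Distributions from the Jet of the Fréchet Functional

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, the Fréchet functional $z\mapsto\mathbb E[d^2(Y,z)]$ records only the mean and the variance of $Y$. On a curved space, its expansion at the Fréchet mean continues beyond second order. This work asks whether that expansion determines the distribution, and answers the question for every symmetric Hadamard manifold. On real hyperbolic space it does so exactly in even dimensions. It also does so on the other rank-one spaces, on the spaces of $\mathrm{SO}(2,2m+1)$ and of split $G_2$, and on no others. The same classification holds locally for the compact duals, and on an open hemisphere for spheres. The main step bounds the number of independent moments in the $k$-jet by $O(k^{2h-2})$, where $h$ is the Coxeter number of the complexified isometry algebra.

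## 1 Introduction

Fréchet regression (Petersen and Müller, 2019) estimates the conditional Fréchet functional
$$F_x(z)=\mathbb E[d^2(Y,z)\mid X=x]$$
and reports its minimizer. Kimura and Bondell (2025) study the effect of curvature on this procedure, with spherical and hyperbolic responses as the leading cases. Their Section 3.4 expands the functional at the mean up to a cubic remainder. The remainder vanishes in flat space, so any information it carries is due to curvature. This study asks how much it carries: **does the full jet at the mean determine the law of the response?**

The answer does not depend on the sign or the size of the curvature. It is yes on the hyperbolic plane and no on hyperbolic 3-space. It is yes on the Siegel upper half-space of degree two and no in degree three. Theorem 3.7 gives the complete list in nonpositive curvature, assuming only finite second moments.

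The closest earlier result concerns the unsquared distance. Lyons (2014) proved that $z\mapsto\mathbb E[d(Y,z)]$ determines the law on real hyperbolic space of every dimension. His proof uses negative type, which the squared hyperbolic distance lacks. In Euclidean space, $\mathbb E|Y-z|^p$ with $p>0$ determines the law exactly when $p$ is not an even integer (see Gorin and Koldobsky, 1987).

For the squared distance, Kroshnin, Stepanov and Trevisan (2022) and Ma and Stepanov (2025) analyze the integral operator with kernel $d^2$ on compact symmetric spaces. It has no nonconstant null vectors on spheres, and many on products. These results use the functional on the whole space, including the cut locus, and show no parity effect for spheres. The functional is also the squared Wasserstein distance to a Dirac mass. The Wasserstein rigidity theorem of Bertrand and Kloeckner (2016) recovers measures from richer data, namely a Radon transform. The classification below appears to be new.

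## 2 Notation

Unless stated otherwise, $(\mathcal M,d)$ is a symmetric Hadamard manifold, that is, a simply connected Riemannian symmetric space of nonpositive curvature and positive dimension. Let $o$ be a base point, $G$ the transvection group, $G_o$ the stabilizer of $o$, and $\mathfrak g=\mathfrak k\oplus\mathfrak p$ the Cartan decomposition. The algebra of $G$-invariant differential operators is $\mathbb D(\mathcal M)$, and $\Delta$ is the Laplacian. A $G_o$-invariant function is called *radial*. The word *irreducible* excludes the real line.

**Definition 2.1 (Identifying space).** For a probability measure $\nu$ with finite second moment, let $F_\nu(z)=\int d^2(z,y)\,d\nu(y)$. Its unique minimizer is the Fréchet mean. The space $\mathcal M$ is *identifying* if two such measures coincide whenever they have the same mean and their functionals have the same Taylor series there.

**Definition 2.2 (Degenerate space).** The space $\mathcal M$ is *degenerate* if $D\,d^2(o,\cdot)=0$ for some nonzero $D\in\mathbb D(\mathcal M)$.

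**Definition 2.3 (Jet rank).** The *jet rank* $r(k)$ is the dimension of the span of the functions
$$y\mapsto \partial_z^a\,d^2(z,y)\big|_{z=o},\qquad |a|\le k .$$
It counts the linearly independent moments of $\nu$ contained in the $k$-jet of $F_\nu$ at $o$.

**Definition 2.4 (The list $\mathcal E$).** Up to scaling, $\mathcal E$ consists of

- the rank-one spaces $\mathbb R\mathrm H^{2m}$ $(m\ge1)$, $\mathbb C\mathrm H^m$ and $\mathbb H\mathrm H^m$ $(m\ge2)$, and $\mathbb O\mathrm H^2$;
- the rank-two spaces $\mathrm{SO}_0(2,2m+1)/(\mathrm{SO}(2)\times\mathrm{SO}(2m+1))$ $(m\ge1)$ and $G_{2(2)}/\mathrm{SO}(4)$.

## 3 Theory

Appendix A states the results quoted from the literature and contains all proofs.

### 3.1 A Differential Criterion

The first lemma reduces the jet to the functional itself.

**Lemma 3.1.** Let $\mathcal M$ be irreducible. There is a complex neighborhood of $o$, independent of $y$, to which $d^2(\cdot,y)$ extends holomorphically with modulus at most $C(1+d^2(o,y))$. Consequently, $F_\nu$ is real analytic and may be differentiated under the integral.

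The growth of $d^2$ prevents a direct use of the Fourier transform. The next lemma removes this growth.

**Lemma 3.2.** Let $\mathcal M$ be irreducible and nondegenerate. For every $N$ there is $D\in\mathbb D(\mathcal M)$ such that $g=D\,d^2(o,\cdot)$ is not identically zero and $|g(x)|\le Ce^{-Nd(o,x)}$.

**Proposition 3.3.**

1. If $\mathcal M$ is irreducible and nondegenerate, then it is identifying.
2. If $\mathcal M$ is degenerate, then every ball supports a smooth real function $\varphi\ne0$ with $\int\varphi=0$ and $\int d^2(z,y)\varphi(y)\,dy=0$ for all $z$.

### 3.2 Spaces with Odd Multiplicities

**Proposition 3.4.** Every space in $\mathcal E$ is nondegenerate.

*Sketch of Proof.* i) Continue the squared distance to an imaginary conjugate point, where it has a linear term. ii) When the root multiplicity is odd, repeated differentiation turns that term into poles of increasing order. iii) In rank two, an irreducible invariant operator could escape this only if its symbol vanished on both the long and the short roots, which is impossible.

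### 3.3 Growth of the Jet Rank

The number of derivatives of order at most $k$ grows like $k^{\dim\mathcal M}$. On most symmetric spaces, far fewer of them are independent.

**Theorem 3.5 (Coxeter bound).** Suppose that $\mathfrak g_{\mathbb C}$ is simple with Coxeter number $h$. Then
$$r(k)=O(k^{2h-2}).$$

*Sketch of Proof.* i) The squared distance comes from the class function $\operatorname{tr}\log^2$ on the complex adjoint group. ii) The derivatives of this function are controlled by class functions that transform under the reflection representation of the Weyl group. iii) Those are virtual characters of highest weight modules whose annihilators have quotients of growth $O(k^{2h-2})$.

The idea that the Weyl group type of a class function controls its differential equations comes from Springer theory, in the form given by Hotta and Kashiwara (1984). Step iii) is a known result on primitive ideals, quoted as (Q4).

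**Proposition 3.6.** Every symmetric Hadamard manifold outside $\mathcal E$ is degenerate.

**Implications:** For real positive definite $n\times n$ matrices of determinant one, the $k$-jet has of order $k^{(n-1)(n+2)/2}$ coefficients, but it carries only $O(k^{2n-2})$ independent moments.

### 3.4 Classification

Propositions 3.3, 3.4 and 3.6 combine to give the main result.

**Theorem 3.7 (Classification).** A symmetric Hadamard manifold is identifying if and only if it belongs to $\mathcal E$. On every other one, each law with finite second moment and a density bounded away from zero on some ball shares its entire Fréchet functional with infinitely many other laws.

**Corollary 3.8 (Sufficient predictors).** Let $\mathcal M\in\mathcal E$, let $\mathbb E[d^2(o,Y)]<\infty$, and let $s(X)$ be a measurable function of the predictor. Suppose that, for each $z$ in a nonempty open set,
$$\mathbb E[d^2(Y,z)\mid X]=\mathbb E[d^2(Y,z)\mid s(X)]\quad\text{almost surely}.$$
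Then $Y$ and $X$ are conditionally independent given $s(X)$. This implication fails on every symmetric Hadamard manifold outside $\mathcal E$.

**Implications:** On a space in $\mathcal E$, a model for the conditional Fréchet functional is a model for the whole conditional distribution. Elsewhere, the response can depend on the predictor while no expected squared distance does.

### 3.5 Positive Curvature

In positive curvature, the data are usually confined to a ball small enough for the mean to be unique and to lie in that ball (Afsari, 2011). The same list governs this setting.

**Theorem 3.9 (Compact duals).** Let $\mathcal M_*$ be the simply connected compact dual of an irreducible $\mathcal M$. There is an open ball $B\subset\mathcal M_*$ centered at $o$ with the following properties.

1. If $\mathcal M\in\mathcal E$, two laws with compact support in $B$ coincide whenever their Fréchet functionals have the same jet at some point of $B$.
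2. If $\mathcal M\notin\mathcal E$, there are distinct laws with smooth densities and compact support in $B$ whose functionals agree on $B$.

For the sphere $\mathbb S^n$, one may take $B$ to be an open hemisphere. The jet then determines the law if and only if $n$ is even.

## 4 Illustrative Examples

On $\mathbb R\mathrm H^3$, the loss of information can be computed explicitly. Let $Y$ be isotropic about $o$, and put $S=d(o,Y)$ and $t=d(o,z)$. Given $S=s>0$, the law of cosines shows that $d(Y,z)$ has density $\sinh u/(2\sinh t\sinh s)$ on $[|t-s|,t+s]$. Integrating $u^2$ gives
$$F(z)=t^2+\mathbb E[S^2]+2\,(t\coth t-1)\,\big(\mathbb E[S\coth S]-1\big).$$
Only two moments of the radius appear. On $\mathbb R\mathrm H^2$ and $\mathbb R\mathrm H^4$, the functional determines the whole law of $S$.

The table lists some common response spaces. Compact spaces are understood in the local sense of Theorem 3.9.

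| Response space | Does the jet determine the law? |
|---|---|
| Directions on $\mathbb S^2$ | Yes |
| Rotations, $\mathrm{SO}(3)$ (locally $\mathbb S^3$) | No |
| Planar shapes, $\mathbb C\mathrm P^m$ | Yes |
| Real positive definite matrices, affine-invariant metric | No |
| The same with determinant one, size $n\ge2$ | Only for $n=2$ |
| Siegel upper half-space of degree $n$ | Only for $n\le2$ |

## 5 Conclusion

On a symmetric Hadamard manifold, the jet of the Fréchet functional determines the distribution unless the squared distance satisfies an invariant linear differential equation. Such an equation exists except on the spaces in $\mathcal E$, all of which have rank at most two.

**Limitations:** The results concern population quantities. Recovery from a jet uses analytic continuation, and no stability or estimation rate is claimed. The ball in Theorem 3.9 is explicit only for spheres. The proofs use symmetry and do not address general $\mathrm{CAT}(K)$ spaces.

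## Appendix A Proofs

### A.1 Quoted Results

For irreducible $\mathcal M$, let $\mathfrak a\subset\mathfrak p$ be maximal abelian, identified with its dual. Let $\Sigma$ be the restricted roots, $m_\alpha$ their multiplicities, $W$ their Weyl group, and $\rho=\frac12\sum_{\alpha>0}m_\alpha\alpha$. Radial functions are regarded as functions of $H\in\mathfrak a$. Thus $d^2(o,\cdot)$ becomes $H^2:=\langle H,H\rangle$, extended bilinearly to $\mathfrak a_{\mathbb C}$.

**(Q1) Radial parts** (Helgason, 1984, Ch. II; Heckman, 1997). There is an algebra isomorphism $p\mapsto D_p$ from the $W$-invariant polynomials onto $\mathbb D(\mathcal M)$. The radial parts, also written $D_p$, are $W$-invariant operators on $\mathfrak a$ satisfying $D_pD_q=D_{pq}$. The Laplacian has radial part
$$\Delta_{\mathfrak a}+\sum_{\alpha>0}m_\alpha\coth\alpha\;\partial_\alpha .$$
If $\deg p=k$, then $D_p$ has the same principal part as $p(\partial)$, and the coefficient of a derivative of order $j$ is a polynomial of degree at most $k-j$ in the functions $\coth\alpha$. The degree bound is read off from the expression $D_p=p(T)$, valid on invariant functions, in the Cherednik operators
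$$T_\xi=\partial_\xi+\tfrac12\sum_{\alpha>0}m_\alpha\,\alpha(\xi)(1+\coth\alpha)(1-s_\alpha)-\rho(\xi).$$

**(Q2) Spherical analysis** (Helgason, 1984, Chs. IV–V). The spherical functions $\phi_\lambda$ are holomorphic in $\lambda$ and bounded by one when $\operatorname{Im}\lambda\in\operatorname{conv}(W\rho)$. The transform $\hat g(\lambda)=\int g\phi_\lambda$, for real $\lambda$, is injective on radial $L^1$ functions. Every radial test function is an integral of the $\phi_\lambda$, $\lambda$ real, against an integrable weight.

The plane waves are $e_{\lambda,b}(x)=e^{\langle i\lambda+\rho,A(x,b)\rangle}$. Here $b$ ranges over a compact manifold, $A$ is real analytic, and $|A(x,b)|\le d(o,x)$. For radial $g$, write $g(x,a\cdot o)=g(a^{-1}x)$. If $u$ is $e_{\lambda,b}$ or a translate of $\phi_\lambda$, then
$$\int g(x,y)u(x)\,dx=\hat g(\lambda)u(y)\tag{1}$$
whenever the integral converges absolutely.

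When $-(i\lambda+\rho)$ is a spherical highest weight, $e_{\lambda,b}$ extends to a regular function on the common complexification $\mathcal M_{\mathbb C}$ of $\mathcal M$ and $\mathcal M_*$. These functions span a dense subspace of $C(\mathcal M_*)$.

**(Q3) Growth** (Jantzen, 1983, Ch. 8). Let $U=U(\mathfrak g_{\mathbb C})$, filtered by order as $(U_k)$. This algebra is Noetherian. A finitely generated $U$-module grows like $k^e$ for an integer $e$, its Gelfand–Kirillov (GK) dimension. The GK dimension of an extension is the maximum of those of the submodule and the quotient.

**(Q4) Highest weight modules** (Joseph, see Jantzen, 1983, Chs. 10 and 14; Barbasch and Vogan, 1982, 1983). Let $\mathfrak g_{\mathbb C}$ be simple, with $n_+$ positive roots, Weyl group $\mathsf W$ and Weyl denominator $\vartheta$. Let $\sigma$ be a special irreducible character of $\mathsf W$ that first occurs in degree $b$ of the polynomial algebra. Then, for every integral weight $\lambda$,
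$$\vartheta^{-1}\sum_{w\in\mathsf W}\sigma(w)e^{w\lambda}$$
is a linear combination of characters of simple highest weight modules $L$ with $\operatorname{GKdim}(U/\operatorname{Ann}L)\le2(n_+-b)$.

In the usual formulation, Verma modules identify the complexified Grothendieck group of the principal block with $\mathbb C[\mathsf W]$. The simple modules with $\operatorname{GKdim}L\le n_+-b$ span a two-sided ideal that contains the $\sigma$-isotypic part. Translation functors carry this to every integral $\lambda$ without increasing GK dimension, and $\operatorname{GKdim}(U/\operatorname{Ann}L)=2\operatorname{GKdim}L$.

Only $\sigma=\operatorname{sgn}\otimes V$ is needed, where $V$ is the reflection representation. It is special (Carter, 1985, Chs. 11 and 13). The largest exponent of $\mathsf W$ is $h-1$, so Poincaré duality in the coinvariant algebra gives $n_+-b=h-1$.

### A.2 Proofs for Section 3.1

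**Proof for Lemma 3.1.** For $x=a\cdot o$, let $P_x=\operatorname{Ad}(a)\operatorname{Ad}(a)^{\top}$, with the transpose taken for the Cartan inner product. This matrix is positive definite, and for some $c>0$,
$$d^2(x,y)=c\operatorname{tr}\log^2(P_y^{-1}P_x).\tag{2}$$
Let $Z$ be a complex matrix with $\|Z-I\|<1/2$. An eigenvalue of $P_y^{-1}Z$ with eigenvector $v$ equals $v^*Zv/v^*P_yv$. It therefore has positive real part, and its logarithm has modulus at most $C(1+d(o,y))$. Hence (2) gives the required extension. The remaining assertions follow from Cauchy's estimates and homogeneity. ∎

**Proof for Lemma 3.2.** Let $\alpha_1,\dots,\alpha_l$ be the simple roots. Put $z_i=e^{-2\alpha_i(H)}$ and $\delta=\prod_{\alpha>0}(1-e^{-2\alpha})$. By (Q1), for $\deg p\le k$,
$$D_pH^2=Q_p(H,z)/\delta^k .$$
The polynomial $Q_p$ depends linearly on $p$, and has degree at most $2$ in $H$ and $O(k)$ in $z$.

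For fixed $N'$, divisibility of $Q_p$ by $(z_1\cdots z_l)^{N'}$ imposes $O(k^{l-1})$ linear conditions. The invariant polynomials of degree at most $k$ form a space of dimension of order $k^l$. For large $k$, some $p\ne0$ therefore satisfies all the conditions. By nondegeneracy, $g=D_pH^2\ne0$.

It remains to bound $g$ up to the walls. The function $g$ is meromorphic on $\mathfrak a_{\mathbb C}$, with poles only along hyperplanes $\alpha\in i\pi\mathbb Z$. It is real analytic on $\mathfrak a$, so no hyperplane $\alpha=0$ is polar. Thus $g$ is holomorphic where all $|\operatorname{Im}\alpha|<\pi$.

Fix $H_1$ with $0<\alpha(H_1)<1/2$ for all $\alpha>0$. For $H$ in the closed positive chamber, choose $\varrho\in[1,2]$ at distance at least $1/(2|\Sigma|)$ from all the numbers $\alpha(H)/\alpha(H_1)$. At the points $H+\zeta H_1$ with $|\zeta|=\varrho$, every positive root satisfies
$$|\alpha|\ge c,\qquad \operatorname{Re}\alpha\ge-1,\qquad|\operatorname{Im}\alpha|\le1,$$
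with $c>0$ independent of $H$. Hence $|\delta|\ge c'$ and $|z_i|\le Ce^{-2\alpha_i(H)}$ at these points. The maximum principle in $\zeta$ gives
$$|g(H)|\le C(1+|H|^2)\,e^{-2N'\sum_i\alpha_i(H)}.$$
Since $\sum_i\alpha_i(H)$ is comparable to $|H|$ on the chamber, a large $N'$ proves the lemma. ∎

**Proof for Proposition 3.3.** (1) Suppose that $F_\nu$ and $F_{\nu'}$ have the same jet at a point, and put $\eta=\nu-\nu'$. Lemma 3.1 gives $F_\nu=F_{\nu'}$. Choose $D$ in Lemma 3.2 so that $g\in L^1$. Applying $D$ yields
$$\int g(x,y)\,d\eta(y)=0\qquad\text{for all }x.$$
By (1) and Fubini's theorem, $\hat g(\lambda)\int\phi_\lambda(ay)\,d\eta(y)=0$ for all real $\lambda$ and all $a\in G$.

The first factor is continuous and nonzero on an open set. The second is holomorphic in a tube around the real $\lambda$, so it vanishes identically. By (Q2), $\eta$ annihilates all translates of radial test functions. An approximate identity gives $\eta=0$.

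(2) Let $D\ne0$ annihilate $d^2(o,\cdot)$. Then $\Delta D\neq0$ annihilates the constants and every $d^2(z,\cdot)$. Choose a test function $\psi$ in the given ball with $(\Delta D)^{\top}\psi\ne0$. The real or imaginary part of $(\Delta D)^{\top}\psi$ is the required $\varphi$. ∎

### A.3 Proofs for Section 3.2

**Proof for Proposition 3.4.** *Rank one.* Here $\mathbb D(\mathcal M)=\mathbb C[\Delta]$. Scale the metric so that the longest root has length one. Its multiplicity $m$ is odd: it is $n-1$ for $\mathbb R\mathrm H^n$, and $1$, $3$, $7$ in the other cases. With $t$ the distance from $o$, and $m'\ge0$ the multiplicity of the half root,
$$\Delta=\partial_t^2+\Big(m\coth t+\frac{m'}2\coth\frac t2\Big)\partial_t .$$
Put $t=i\pi+s$. The first-order coefficient becomes $m\coth s+\frac{m'}2\tanh\frac s2$. Thus $\Delta$ preserves parity in $s$, and
$$\Delta s^j=j(j+m-1)s^{j-2}+\text{higher powers}.$$
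This coefficient is nonzero for every odd integer $j$. The odd part of $t^2$ is $2\pi is$. For any polynomial $Q\ne0$, the odd part of $Q(\Delta)t^2$ therefore begins with a nonzero multiple of $s^{1-2\deg Q}$. Hence $Q(\Delta)t^2\ne0$.

*Rank two.* The root system is $B_2$ or $G_2$, all multiplicities are odd, and $-1\in W$. Suppose that $D_pH^2=0$ with $p\ne0$.

The coefficients of $D_p$ are invariant under $H\mapsto H+iv$ whenever all $\alpha(v)\in\pi\mathbb Z$. Hence $D_p(H\pm iv)^2=0$, and subtraction gives $D_p\langle v,H\rangle=0$. These $v$ span $\mathfrak a$, so $D_p$ annihilates all linear forms.

For a homogeneous invariant $q$ of degree $k$, define
$$(L_qu)(H)=\lim_{\varepsilon\to0}\varepsilon^k\big[D_q\,u(\cdot/\varepsilon)\big](\varepsilon H).$$
By (Q1), this is a $W$-invariant operator with principal part $q(\partial)$. Its coefficients of order $j$ are homogeneous polynomials of degree $k-j$ in the functions $1/\alpha$. Moreover, $L_{qq'}=L_qL_{q'}$, and for $q_2=|\xi|^2$,
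$$L_{q_2}=\Delta_{\mathfrak a}+\sum_{\alpha>0}m_\alpha\alpha^{-1}\partial_\alpha .$$
The lower-degree parts of $p$ disappear in this limit. So the top-degree part $p_0\neq0$ of $p$ satisfies
$$L_{p_0}\ell=0\quad\text{for every linear form }\ell.\tag{3}$$

**Claim.** If $q(\alpha)\ne0$ for a root $\alpha$, then $L_q$ annihilates no nonzero rational function that is odd under $s_\alpha$.

Use orthonormal coordinates $(t,y)$ with $t=\alpha/|\alpha|$. The form of the coefficients gives
$$L_q\big(t^ju(y)\big)=\chi_q(j)\,t^{j-k}u(y)+\text{higher powers of }t,$$
where $\chi_q$ is a polynomial of degree at most $k$ whose coefficient of $j^k$ is $q(\alpha/|\alpha|)$. In particular, $\chi_{q_2}(j)=j(j+m_\alpha-1)$. Commutation with $L_{q_2}$ gives
$$\chi_q(j-2)\chi_{q_2}(j)=\chi_{q_2}(j-k)\chi_q(j).$$
The degree $k$ is even because $-1\in W$, and the same identity holds for $q_2^{k/2}$. The ratio $\chi_q/\chi_{q_2^{k/2}}$ is thus a periodic rational function, hence constant. Therefore
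$$\chi_q(j)=q(\alpha/|\alpha|)\prod_{i=0}^{k/2-1}(j-2i)(j-2i+m_\alpha-1).$$
This is nonzero for odd $j$. An odd function has an odd leading exponent in $t$, which proves the claim.

The invariants are generated by $q_2$ and $q_*=|\xi|^n\cos n\theta$, where $n=4$ or $6$ and $\theta$ is measured from a root. Thus $p_0$ is a nonzero constant times a product of factors $q_2$ and $aq_*+bq_2^{n/2}$ with $(a,b)\neq(0,0)$. On unit vectors along the two classes of roots, the latter factor takes the values $b\pm a$. So each factor is nonzero on some root.

Let $\Phi$ be an injective $W$-equivariant map from linear forms to rational functions. Let $q$ be one of these factors, and choose a root with $q(\alpha)\ne0$. The function $\Phi(\alpha)$ is nonzero and odd under $s_\alpha$, so $L_q\Phi\ne0$ by the claim. The reflection representation is irreducible, so $L_q\Phi$ is again injective. Starting from the inclusion and applying the factors in turn contradicts (3). ∎

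### A.4 Proofs for Section 3.3

**Proof for Theorem 3.5.** Let $\mathbf G$ be the adjoint group of $\mathfrak g_{\mathbb C}$, with maximal torus $T=\exp\mathfrak t$. The algebra $U$ acts by left-invariant differential operators. Put $f(a)=\operatorname{tr}\log^2a$ on a connected neighborhood of the identity.

For $x=\exp(X)\cdot o$ with $X\in\mathfrak p$, one has $P_x=\exp(2X)$. By (2), every derivative in Definition 2.3 has the form $(vf)(P_y^{-1})$ with $v\in U_k$, for $y$ near $o$. By analyticity in $y$,
$$r(k)\le\dim U_kf .$$

Fix $t_0=\exp H_0$ in that neighborhood, with $H_0$ small, real and strictly dominant. Work with holomorphic germs on $\mathbf G$ at $t_0$. Every germ on $\mathfrak t$ at $H_0$ extends uniquely to a conjugation-invariant germ. In this sense $f=\sum_i\ell_i^2$, where the $\ell_i$ are linear coordinates on $\mathfrak t$, orthonormal for the Killing form.

Call a germ $\varphi$ *small* if $\dim U_k\varphi=O(k^{2h-2})$. Two properties will be used.

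- **(a)** Small germs form a $U$-module that contains the regular (polynomial) functions on $\mathbf G$ and is stable under multiplication by them. This follows from Leibniz's rule, because a regular function generates a finite-dimensional $U$-module.
- **(b)** Let $J$ be a left ideal with $\operatorname{GKdim}U/J\le2h-2$. If $J\varphi$ consists of small germs, then $\varphi$ is small. Indeed, $J\varphi$ is finitely generated and $U\varphi/J\varphi$ is a quotient of $U/J$, so (Q3) applies.

It suffices to show that $f$ is small.

*Step 1: every $u$ in the $V$-isotypic part of $\mathbb C[T]$ is small.*

The function $u\vartheta$ is a finite exponential sum of type $\operatorname{sgn}\otimes V$. Applying the central idempotent of that representation and (Q4), one finds that $u$ is a combination of characters $\Theta$ of modules $L$ with $\operatorname{GKdim}(U/\operatorname{Ann}L)\le2h-2$.

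It remains to check the standard fact that $\operatorname{Ann}L$ annihilates the germ $\Theta$. Consider the two linear maps
$$v\mapsto(v\Theta)|_T,\qquad v\mapsto\sum_\mu\operatorname{tr}(v_0|L_\mu)\,e^\mu,$$
where $v_0$ is the weight-zero part of $v$. They agree on $U(\mathfrak t)$. By conjugation invariance and cyclicity of the trace, respectively, each map $\Lambda$ satisfies
$$(e^\alpha-1)\,\Lambda(vX_\alpha)=\Lambda([X_\alpha,v])$$
for root vectors $X_\alpha$. Induction on the order, using the Poincaré–Birkhoff–Witt theorem, shows that the second map is the series expansion of the first. So $v\Theta$ vanishes on $T$ for $v\in\operatorname{Ann}L$. This ideal is stable under $\operatorname{Ad}\mathbf G$, and hence $v\Theta=0$.

*Step 2: $X\ell_i$ is small for every $X\in\mathfrak g_{\mathbb C}$.*

Let $R=\mathbb C[T]^{\mathsf W}$, and let $\mathcal N$ be the finitely generated $R$-module of equivariant $\mathfrak t$-valued regular one-forms on $T$. It contains $dH$. Let $\mathcal S$ be the submodule generated by the differentials of equivariant regular maps $u:T\to\mathfrak t$.

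Take a maximal ideal $\mathfrak m\subset R$, with corresponding orbit $O\subset T$, and an integer $N$. Choose a regular map $u$ that agrees to high order, at each $t\in O$, with the local map $t\exp H'\mapsto H'$. These local maps form an equivariant family, so $u$ may be averaged over $\mathsf W$. Then $dH-du$ vanishes to high order on $O$.

The ideal $\mathfrak m\mathbb C[T]$ contains a power of the ideal of $O$. If the order is high enough, $dH-du$ is thus a combination of regular forms with coefficients in $\mathfrak m^N$. Averaging gives $dH-du\in\mathfrak m^N\mathcal N$. This holds for all $\mathfrak m$ and $N$, so Krull's intersection theorem gives $dH\in\mathcal S$.

Write $dH=\sum_jc_j\,du_j$ with $c_j\in R$. Then $X\ell_i=\sum_jc_j\,X(\ell_i\circ u_j)$. Each $c_j$ extends to a regular class function on $\mathbf G$, and each $\ell_i\circ u_j$ is of type $V$. Step 1 and (a) now apply.

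*Step 3: $f$ is small.*

Let $J$ be the left ideal annihilating all the germs $X\ell_i$. By Step 2, $\operatorname{GKdim}U/J\le2h-2$. For $v\in J$, expand
$$vXf=2\sum_iv(\ell_i\cdot X\ell_i)$$
by Leibniz's rule. The terms in which $\ell_i$ is undifferentiated vanish. What remains is a sum of expressions $\sum_i(v'\ell_i)(v''\ell_i)$, with $v',v''\in U$ having no constant term.

Let $\mathbf G_{\rm rs}$ be the set of elements conjugate to a point of $T_{\rm reg}=\{e^\alpha\ne1\text{ for all }\alpha\}$. It has the unramified Galois $\mathsf W$-cover $\mathbf G/T\times T_{\rm reg}$. On this cover, the forms $d\ell_i$ and the lifts of left-invariant vector fields are regular. So the $v'\ell_i$ and $v''\ell_i$ are regular functions, and they transform under $\mathsf W$ like the $\ell_i$. Each of the above expressions is $\mathsf W$-invariant and descends to $\mathbf G_{\rm rs}$.

Thus $vXf$ is a rational function whose poles lie in $\mathbf G\setminus\mathbf G_{\rm rs}$. This set is the union, over roots $\alpha$, of the sets of conjugates of $(\ker e^\alpha)\mathbf N$, where $\mathbf N$ is the unipotent radical of a Borel subgroup containing $T$. In the adjoint group $\ker e^\alpha$ is connected, since $\alpha$ is primitive in the root lattice. Each of these sets is therefore irreducible and contains the identity.

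But $vXf$ is holomorphic at the identity. It thus has no polar divisor and is regular on $\mathbf G$. By (a) and (b), $Xf$ is small for every $X$. Hence $f$ is small. ∎

**Proof for Proposition 3.6.** *Flat spaces and products.* Here $\Delta^2d^2=0$ and $\Delta_1\Delta_2d^2=0$, respectively, where $\Delta_1,\Delta_2$ are the Laplacians of the factors. It remains to treat irreducible spaces.

*Complex $\mathfrak g$.* The radial Laplacian has the classical form $j^{-1}(\Delta_{\mathfrak a}-|\rho|^2)\,j$, where $j=\sum_w\operatorname{sgn}(w)e^{w\rho}$. On a polynomial multiple of $e^{w\rho}$, the middle operator lowers the polynomial degree. Hence $\Delta^3H^2=0$.

*$\mathbb R\mathrm H^n$ with $n\ge3$ odd.* Put $u_a=\cosh t/\sinh^at$. Direct differentiation gives
$$\Delta t^2=2+2(n-1)\,tu_1,\qquad \Delta u_a=(1-a)(n-a)u_a+a(a+2-n)u_{a+2}.$$
For odd $a\geq1$, the difference $\Delta(tu_a)-t\Delta u_a$ is a polynomial in $\sinh^{-2}t$, and $\Delta$ preserves such polynomials. Modulo these polynomials, all $\Delta^kt^2$ with $k\ge1$ lie in the span of $tu_1,tu_3,\dots,tu_{n-2}$. For some polynomial $Q\ne0$, the function $Q(\Delta)t^2$ is therefore a polynomial in $\sinh^{-2}t$. It is smooth at $t=0$, so it is constant, and $\Delta Q(\Delta)t^2=0$.

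*The remaining spaces.* By Cartan's classification (Helgason, 1978, Ch. X), every other irreducible space outside $\mathcal E$ appears below. The omitted low-rank cases are covered by $\mathfrak{sl}(2,\mathbb R)\cong\mathfrak{so}(1,2)$, $\mathfrak{su}^*(4)\cong\mathfrak{so}(1,5)$, $\mathfrak{sp}(2,\mathbb R)\cong\mathfrak{so}(2,3)$ and $\mathfrak{so}^*(6)\cong\mathfrak{su}(1,3)$.

| $\mathfrak g$ | Range | $\dim\mathcal M$ | $2h-2$ |
|---|---|---|---|
| $\mathfrak{sl}(n,\mathbb R)$ | $n\ge3$ | $(n-1)(n+2)/2$ | $2n-2$ |
| $\mathfrak{su}^*(2n)$ | $n\ge3$ | $(n-1)(2n+1)$ | $4n-2$ |
| $\mathfrak{su}(p,q)$ | $p,q\ge2$ | $2pq$ | $2(p+q)-2$ |
| $\mathfrak{so}(p,q)$, $p+q$ odd | $p,q\ge3$ | $pq$ | $2(p+q)-4$ |
| $\mathfrak{so}(p,q)$, $p+q\ge6$ even | $p,q\ge2$ | $pq$ | $2(p+q)-6$ |
| $\mathfrak{sp}(n,\mathbb R)$ | $n\ge3$ | $n(n+1)$ | $4n-2$ |
| $\mathfrak{sp}(p,q)$ | $p,q\ge2$ | $4pq$ | $4(p+q)-2$ |
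| $\mathfrak{so}^*(2n)$ | $n\ge4$ | $n(n-1)$ | $4n-6$ |
| Forms of $E_6$ | | $26,32,40,42$ | $22$ |
| Forms of $E_7$ | | $54,64,70$ | $34$ |
| Forms of $E_8$ | | $112,128$ | $58$ |
| Split $F_4$ | | $28$ | $22$ |

In every row, $\dim\mathcal M>2h-2$. By Theorem 3.5, the derivatives in Definition 2.3 are linearly dependent for large $k$. So some real polynomial $Q\ne0$ satisfies
$$Q(\partial_X)\,d^2(\exp X\cdot o,y)\big|_{X=0}=0\qquad\text{for all }y.$$
Let $v\in U$ be the symmetrization of $Q$. By left invariance, $v$ annihilates every function $a\mapsto d^2(a\cdot o,y)$ on $G$. These functions are right $G_o$-invariant, so they are also annihilated by $\int_{G_o}\operatorname{Ad}(a)(v^2)\,da$. This defines an element of $\mathbb D(\mathcal M)$. Its principal symbol is the $G_o$-average of the square of the top-degree part of $Q$, which is not zero. ∎

### A.5 Proofs for Section 3.4

**Proof for Theorem 3.7.** Spaces in $\mathcal E$ are identifying by Propositions 3.4 and 3.3(1). Any other space is degenerate by Proposition 3.6. Let $\nu$ have a density bounded away from zero on a ball, and take $\varphi$ from Proposition 3.3(2) in that ball. For all small $|\varepsilon|$, the measure $\nu_\varepsilon=\nu+\varepsilon\varphi\,dy$ is a probability measure with $F_{\nu_\varepsilon}=F_\nu$. ∎

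**Proof for Corollary 3.8.** Almost surely, the conditional laws given $X$ and given $s(X)$ have finite second moments, and their functionals agree on a countable dense subset of the open set. By Lemma 3.1 the functionals agree everywhere. Theorem 3.7 shows that the two laws coincide, which is conditional independence.

Outside $\mathcal E$, take $s$ constant, $X$ uniform on a small interval around zero, and the law of $Y$ given $X=\varepsilon$ equal to $\nu_\varepsilon$. ∎

### A.6 Proofs for Section 3.5

**Proof for Theorem 3.9.** In complexified normal coordinates on $\mathcal M_{\mathbb C}$, the spaces $\mathcal M$ and $\mathcal M_*$ correspond to $\mathfrak p$ and $i\mathfrak p$. By (2), the squared distance $d_*^2$ of $\mathcal M_*$ is the continuation of $-d^2$ near $(o,o)$. Invariant operators continue to holomorphic operators on $\mathcal M_{\mathbb C}$.

Choose a connected open neighborhood $\Omega\subset\mathcal M_{\mathbb C}$ of $o$ with two properties:

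- $d^2(x,y)$ extends analytically to $\mathcal M\times\Omega$, is holomorphic in $y$, and is $O(1+d^2(o,x))$ locally uniformly in $y$;
- all the functions $A(\cdot,b)$ extend holomorphically to $\Omega$.

A small neighborhood works, by the proof of Lemma 3.1 and compactness in $b$. Let $B\subset\Omega\cap\mathcal M_*$ be a sufficiently small ball, of radius at most half the injectivity radius. Then $d_*^2$ is analytic on $B\times B$.

For the sphere, write $\mathcal M_{\mathbb C}=\{[y,y]=1\}$, where $[x,y]=x_0y_0-x'\cdot y'$. Take $\Omega$ to be the component of $\{\operatorname{Re}y_0>|\operatorname{Re}y'|\}$ containing $o$. On $\Omega$, the pairing $[x,y]$ has positive real part for $x\in\mathbb R\mathrm H^n$, and so does $[b,y]$ for $b=(1,\omega)$ with $|\omega|=1$. Both properties hold, because $d^2=\operatorname{arcosh}^2[x,y]$ and $A=-\log[b,y]$. This $\Omega$ contains the open hemisphere, which may therefore serve as $B$.

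(1) Let $\eta$ be the difference of the two laws. By analyticity, $x\mapsto\int d^2(x,y)\,d\eta(y)$ vanishes near $o$ in $\mathcal M_*$, hence in a complex neighborhood of $o$, and hence on $\mathcal M$. For $D$ and $g$ as in Lemma 3.2, it follows that
$$\int g(x,y)\,d\eta(y)=0\qquad(x\in\mathcal M).\tag{4}$$

Choose connected open sets $\Omega'\Subset\Omega''\Subset\Omega$, with $\Omega'$ containing $o$ and $\operatorname{supp}\eta$. Since $-1\in W$ for spaces in $\mathcal E$, the kernel $g$ is symmetric, so $g(x,y)=D_yd^2(x,y)$. Cauchy's estimates give $|g(x,y)|\le C(1+d^2(o,x))$ for $y\in\Omega''$. For real $y$ near $o$, Lemma 3.2 gives $|g(x,y)|\le Ce^{-Nd(o,x)}$.

The two-constants theorem (Klimek, 1991, §4.5) states that, for a real neighborhood $E\subset\Omega'$ of $o$, there is $\theta\in(0,1)$ such that every holomorphic $u$ satisfies
$$\sup_{\Omega'}|u|\le\Big(\sup_E|u|\Big)^{\theta}\Big(\sup_{\Omega''}|u|\Big)^{1-\theta}.$$
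Consequently,
$$|g(x,y)|\le C(1+d^2(o,x))\,e^{-\theta Nd(o,x)}\qquad(y\in\Omega'),$$
with $\theta$ independent of $N$.

For large $N$ and real $\lambda$, the integral in (1) with $u=e_{\lambda,b}$ thus converges absolutely and uniformly on $\Omega'$. The identity (1) extends to $\Omega'$ by holomorphy. Together with (4), it gives
$$\hat g(\lambda)\int e_{\lambda,b}\,d\eta=0 .$$
The integral is entire in $\lambda$, and $\hat g$ is nonzero on a real open set. So the integral vanishes for all complex $\lambda$ and all $b$. The density statement in (Q2) gives $\eta=0$.

(2) By Proposition 3.6, a nonzero invariant operator annihilates $d^2$. Its continuation annihilates $d_*^2(z,\cdot)$ near $(o,o)$, and hence on $B\times B$. The construction in Proposition 3.3(2) gives a smooth real $\varphi\neq0$ with compact support in $B$ and integral zero, such that $\int d_*^2(z,y)\varphi(y)\,dy=0$ for $z\in B$. Adding a small multiple of $\varphi$ to a smooth density that is compactly supported in $B$ and positive on $\operatorname{supp}\varphi$ gives the two laws. ∎
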